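# ON THE LAWS WHICH CAN BE OPTIMAL IN NON-DEGENERATE STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**§ 1. Introduction.** Consider, on a finite interval $[0,T]$, the controlled equation

$$dX(t)=\beta(t,X,U(t))\,dB(t)+\alpha(t,X,U(t))\,dt,\qquad X(0)=x. \tag{1.1}$$

Here $B$ is an $n$-dimensional Brownian motion and $U$ takes values in a compact subset $\Gamma$ of a Euclidean space. The coefficients are Lipschitz functionals of the past of $X$, and $a=\beta\beta^*$ is uniformly positive definite. The problem is to minimize $E\Phi(X)$.

Nisio [16, § 6] obtained an optimal control for every non-negative lower semi-continuous $\Phi$ under Roxin's condition, which asks that the range of $u\mapsto(a,\alpha)$ be convex. The later compactification theory [8], [9] uses this condition to pass from relaxed controls to ordinary ones. There are two classical cases in which it is superfluous and a bang-bang optimal control exists. In the first, due to Davis [6] and Bismut [3], $\beta$ is not controlled. In the second, due to Krylov [14], the system is of diffusion type and $\Phi$ is a single time integral, and the optimal policy is also Markovian.

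Nisio closes her paper with the cost $X(1)X(2)$, for which no Markovian policy is optimal. This suggests a question. Once the integral form is given up, what can still be said of an optimal law? In other words, which laws are singled out by some continuous cost?

The point is that $\Phi$ should be a uniform-norm continuous function of the state path alone. Interior optima are easy to produce if the criterion sees the control or the quadratic variation; see for instance [5, § 4.3]. A continuous cost sees neither. It is classical that extreme points of compact convex sets can be approximated by exposed points [13], but this gives only weak convergence of laws, which does not preserve the diffusion coefficient. We therefore work in total variation.

In § 3 we determine the total variation closure of the laws which uniquely solve the relaxed problem for some bounded continuous cost. It consists of the laws which have the martingale representation property and whose drift lies in the closure of the extreme drifts compatible with the current diffusion matrix. No extremality is required of the diffusion matrix itself.

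In § 4 we deduce the exact replacement for Roxin's condition. Optimal controls exist for all bounded continuous costs if and only if, for almost every time and every path, the range of $(a,\alpha)$ becomes convex when it is convexified in the drift variable alone. The non-existence here is in the weak formulation. It thus differs from examples such as [22, § 5], in which a weak optimal control exists and a strong one does not.

In § 5 we treat $dX=\sqrt U\,dB$ with $n=1$ and $1\le U\le3$. For this system one more integration than in Krylov's theorem suffices. Any attainable law on $[0,1]$ with the representation property can be enforced, up to $\varepsilon$ in total variation, by a cost $\iint F(s,t,X(s),X(t))\,ds\,dt$ on a longer interval, with $F$ smooth and of quadratic growth. In particular, the bang-bang rule of the uncertain volatility model [1] does not extend to such costs.

We fix some notation. Let $\Omega$ be the space of continuous $f:[0,T]\to R^n$ with $f(0)=x$, and let $X$ also denote its coordinate process. Put $f^t=f(\cdot\wedge t)$ and $\|f\|_t=\sup_{s\le t}|f(s)|$. A Borel function of $(t,f)$ is *predictable* if it depends only on $(t,f^t)$. It is *simple* if it is a finite sum of terms $h(f^s)1_{(s,r]}(t)$ with $h$ bounded.

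For laws on $\Omega$ we write $Pg=E_Pg$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and $d$ is a metric for weak convergence. As in [16], an *admissible control* is a $\Gamma$-valued progressive process on any filtered space carrying a Brownian motion $B$. The solution of (1.1) is its *response*, and $\mathscr P$ is the set of laws of responses.

**§ 2. Relaxed laws and their extreme points.** The following assumptions on the vector $\alpha$ and the $n\times n$ matrix $\beta$ are in force throughout.

(A 1) $\alpha(t,f,u)$ and $\beta(t,f,u)$ are predictable for each $u$, and continuous in $u$.

(A 2) They are Lipschitz in $f$ for $\|\cdot\|_t$, uniformly in $(t,u)$, and $|\alpha|+|\beta|\le L(1+\|f\|_t)$.

(A 3) $a=\beta\beta^*\ge\kappa I$ for some $\kappa>0$.

Put

$$K_0(t,f)=\{(a,\alpha)(t,f,u):u\in\Gamma\},\qquad K(t,f)=\operatorname{co}K_0(t,f).$$

We call $K(t,f;a)=\{b:(a,b)\in K(t,f)\}$ the *fibre* over the matrix $a$.

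Let $\mathscr R$ be the set of laws under which $X$ is a semimartingale whose quadratic variation and drift have densities $(a,b)\in K(t,X)$ almost everywhere. By conditioning and measurable selection, these are the state laws of relaxed controls. By (A 2),

$$\sup_{R\in\mathscr R}E_R\|X\|_T^p<\infty\qquad(p<\infty). \tag{2.1}$$

We use the relaxation theorem: *$\mathscr R$ is convex and weakly compact, and $\mathscr P$ is a dense subset of it.* See [8] and, for path-dependent coefficients, [7, § 3] with no mean field and no common noise.

Let $q_k(t,f)$ be the sum over $i$ of the tensor squares of $f(t\wedge i2^{-k})-f(t\wedge(i-1)2^{-k})$. Under every $R\in\mathscr R$ these sums converge uniformly to $\langle X\rangle$ almost surely; compare [16, § 6, Proposition 1]. Put

$$q=\lim_k q_k,\qquad \hat a(t,f)=\lim_k k\,[q(t,f)-q(t-1/k,f)].$$

Where a limit fails to exist, or the fibre over the result is empty, put $\hat a=a(t,f,u_0)$ with a fixed $u_0\in\Gamma$. Then $\hat a$ is predictable and is the diffusion matrix of every $R\in\mathscr R$. The sets

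$$C(t,f)=K(t,f;\hat a(t,f))$$

are non-empty, compact and convex, and depend predictably on $(t,f)$. For such measurability statements see [19, Chapter 14].

For $P\in\mathscr R$ we fix a predictable version $b^P$ of the drift which lies in $C$ everywhere. Thus

$$M^P(t)=X(t)-x-\int_0^tb^P\,ds$$

is defined on every path.

We say that $P$ has the *representation property* if each bounded Borel $g$ equals $Pg+\int_0^TH\cdot dM^P$, $P$-almost surely, with $H$ predictable and $E_P\int H^*\hat aH\,dt<\infty$. By the theorem of Jacod and Yor [12], [10, Chapter XI], this holds if and only if $P$ is extreme among the laws under which $M^P$ is a local martingale. The property is preserved by equivalent changes of measure [11, III.5.24].

**LEMMA 1.** *Let $R\in\mathscr R$ and let $b$ be a predictable selection of $C$. There is a law $R^b\in\mathscr R$, equivalent to $R$, with drift $b$. The relative entropy satisfies*

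$$H(R|R^b)\le\frac1{2\kappa}E_R\int_0^T|b^R-b|^2dt.$$

*Proof.* Let $Z$ be the stochastic exponential of $\int\hat a^{-1}(b-b^R)\cdot dM^R$, and let $\tau_N$ be the first time that $|X|\ge N$. By Girsanov's theorem $Z(\tau_N\wedge T)R$ belongs to $\mathscr R$. So (2.1) gives $E_R[Z(T);\tau_N>T]\to1$, and $R^b=Z(T)R$ is a probability. The entropy is $-E_R\log Z(T)$, and (A 3) gives the bound. ∎

The next lemma is a form of the Jacod–Yor theorem adapted to $\mathscr R$.

**LEMMA 2.** *A law $P$ is extreme in $\mathscr R$ if and only if it has the representation property and $b^P\in\operatorname{ext}C$, $dt\times P$-almost everywhere.*

*Proof.* If the representation property fails, $P$ is the midpoint of two distinct laws under which $M^P$ is a local martingale. They are absolutely continuous with respect to $P$, so they lie in $\mathscr R$.

If $b^P$ is not extreme on a set of positive measure, select a predictable $e$, non-zero on that set, with $|e|\le1$ and $b^P\pm e\in C$. Let $N$ be $\frac12\int\hat a^{-1}e\cdot dM^P$, stopped when $|N|=\frac12$. The laws $(1\pm N(T))P$ are distinct. Their drifts are $b^P\pm e/(2(1\pm N))$ before the stopping time and $b^P$ after it, so they lie in $\mathscr R$.

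Conversely, assume both conditions, and let $P$ be the midpoint of two laws in $\mathscr R$. Their density processes are $1\pm N$ with $N=\int H\cdot dM^P$. Until $|N|$ reaches $\frac12$, both drifts $b^P\pm\hat aH/(1\pm N)$ lie in $C$. Hence $H=0$ until that time, and $N\equiv0$. ∎

**§ 3. Laws which are uniquely optimal.** For $\Phi\in C_b(\Omega)$, put $V(\Phi)=\min_{R\in\mathscr R}R\Phi$ and let $\mathscr O(\Phi)$ be the set of minimizers. We call $Q$ *uniquely optimal* if $\mathscr O(\Phi)=\{Q\}$ for some $\Phi\in C_b(\Omega)$.

**THEOREM 1.** *Under (A 1)–(A 3), the following are equivalent for $P\in\mathscr R$.*

(i) *$P$ is a limit in total variation of uniquely optimal laws.*

(ii) *$P$ has the representation property, and $b^P(t,f)$ lies in the closure of $\operatorname{ext}C(t,f)$ for $dt\times P$-almost all $(t,f)$.*

Distinct laws of $\mathscr R$ may be mutually singular. The first lemma, a superhedging argument, provides one Borel set on which they can all be compared with $P$.

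**LEMMA 1.** *Let $P\in\mathscr R$ have the representation property. There are a Borel set $S$ with $P(S)=1$ and a constant $c_0$ such that, for all $R\in\mathscr R$ and all Borel $A$,*

$$\|R-P\|\le R(S^c)+\Big(\frac1\kappa E_R\int_0^T|b^R-b^P|^2dt\Big)^{1/2}, \tag{3.1}$$

$$R(A\cap S)\le \frac{c_0}{\log(1/P(A))}. \tag{3.2}$$

*Proof.* Let $A$ belong to a countable algebra generating the Borel sets. Approximating the integrand which represents $1_A$, we find simple $H^k$ such that

$$G^k(t)=P(A)+\int_0^tH^k\cdot dM^P$$

converges uniformly, $P$-almost surely, to the non-negative martingale with terminal value $1_A$. Each $G^k$ is defined on every path. Put

$$S_A=\{\lim_kG^k(T)=1_A,\ \ \liminf_k\min_tG^k(t)\ge0\},\qquad S=\bigcap_AS_A .$$

Then $P(S)=1$.

Let $\tilde R$ be the law obtained from $R$ by changing the drift to $b^P$, as in Lemma 1 of § 2. Under $\tilde R$ each $G^k$ is a martingale. Stop it when it reaches $-\delta$. On $S$ this does not happen for large $k$, so Fatou's lemma gives $\tilde R(A\cap S)\le P(A)+\delta$. Letting $\delta\to0$ and using the monotone class theorem, we get

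$$\tilde R(A\cap S)\le P(A)\quad\text{for all Borel }A .$$

In particular $\|\tilde R-P\|\le\tilde R(S^c)$, whence $\|R-P\|\le R(S^c)+2\|R-\tilde R\|$. Pinsker's inequality now yields (3.1). The entropy inequality

$$R(A\cap S)\log\frac1{\tilde R(A\cap S)}\le H(R|\tilde R)+\log2$$

yields (3.2), since $H(R|\tilde R)$ is bounded on $\mathscr R$ by (2.1). ∎

The following fact is standard in Choquet theory [18].

**LEMMA 2.** *Let $p$ be an extreme point of a compact convex subset $D$ of a locally convex space. Let $\varphi\ge0$ be continuous on $D$, with $\varphi(p)=0$. For each $\eta>0$ there is a continuous linear functional $\ell$ such that $\varphi(y)\le\eta+\ell(y-p)$ on $D$.*

*Proof.* The closed convex hull of the compact set $\{(y,r):y\in D,\ 0\le r\le\varphi(y)\}$ consists of the barycentres of probabilities on that set. The only probability on $D$ with barycentre $p$ is the point mass. So the hull contains $(p,0)$ but not $(p,\eta)$. A hyperplane which strictly separates it from $(p,\eta)$ gives $\ell$. ∎

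The next lemma is in the spirit of Visintin's theorem [21], that weak convergence in $L^1$ to an extremal selection is strong.

**LEMMA 3.** *Let $P$ be extreme in $\mathscr R$, and let $S$ be as in Lemma 1. If $R_k\in\mathscr R$, $d(R_k,P)\to0$ and $R_k(S)\to1$, then $\|R_k-P\|\to0$.*

*Proof.* For Borel $A$ and closed $A_0\subset A$, (3.2) gives

$$\limsup_kR_k(A)\le P(A_0)+c_0/\log(1/P(A\setminus A_0)).$$

By regularity and passage to complements, $R_k(A)\to P(A)$. In view of (2.1), $R_kg\to Pg$ for every Borel $g$ of polynomial growth.

Define

$$\chi(t,f,z)=\max_{y\in C(t,f)}\big\{|y-b^P|^2-z\cdot(y-b^P)\big\}\ge0 .$$

By Lemma 2 and the extremality of $b^P$, we have $\inf_z\chi=0$, $dt\times P$-almost everywhere. Given $\eta>0$, minimize $\chi$ over a large finite set of rational vectors containing $0$. By dominated convergence this gives a bounded predictable $z(t)$ with $E_P\int\chi(t,X,z(t))\,dt<\eta$. Since $\chi$ is Lipschitz in $z$ with constant $2L(1+\|f\|_t)$, we may take $z$ simple.

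Now

$$g=\int_0^T\chi(t,X,z(t))\,dt+\int_0^Tz\cdot dM^P$$

is a Borel function of quadratic growth, and

$$E_{R_k}\int_0^T|b^{R_k}-b^P|^2dt\le R_kg\longrightarrow Pg<\eta .$$

The assertion follows from (3.1). ∎

**LEMMA 4.** *Let $P\in\mathscr O(\Phi)$ be extreme in $\mathscr R$, and let $\varepsilon>0$. There are $\Phi'\in C_b(\Omega)$ and $P'\in\mathscr O(\Phi')$, extreme in $\mathscr R$, such that*

$$\sup|\Phi'-\Phi|\le\varepsilon,\qquad\|P'-P\|\le\varepsilon,\qquad d(R,P)\le\varepsilon\ \text{ for all }R\in\mathscr O(\Phi').$$

*Proof.* By Lemma 3 there is $0<\delta<\min(\varepsilon,1)$ such that, for $R\in\mathscr R$,

$$d(R,P)\le\delta\ \text{ and }\ R(S)\ge1-2\delta\quad\text{imply}\quad\|R-P\|\le\varepsilon. \tag{3.3}$$

Take a compact $S_0\subset S$ with $P(S_0)\ge1-\delta$, and put $\eta=\delta^2/3$. Regard $\mathscr R$ as a weak\* compact convex subset of $C_b(\Omega)^*$. Lemma 2 gives $\psi\in C_b(\Omega)$ with

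$$P\psi=\eta,\qquad R\psi\ge d(R,P)\quad(R\in\mathscr R). \tag{3.4}$$

For $c>0$ it follows that $P(\Phi+c\psi)\le V(\Phi+c\psi)+c\eta$.

Apply the Brøndsted–Rockafellar theorem [4] to the support function of $\mathscr R$. It says that if $P\Psi\le V(\Psi)+\lambda\delta$, then there are $\Phi'$ and $Q\in\mathscr O(\Phi')$ with $\sup|\Phi'-\Psi|\le\lambda$ and $\|Q-P\|\le\delta$. We take $\Psi=\Phi+c\psi$ and $\lambda=c\eta/\delta$, with $c$ so small that $\sup|\Phi'-\Phi|\le\varepsilon$.

Any $R\in\mathscr O(\Phi')$ satisfies $R\Psi\le P\Psi+2\lambda$ and $R\Phi\ge P\Phi$. Hence

$$d(R,P)\le R\psi\le\eta+2\eta/\delta\le\delta .$$

The law $Q$ need not be extreme. However, $R\mapsto R(S_0)$ is affine and upper semi-continuous, so its maximum on the compact face $\mathscr O(\Phi')$ is attained at an extreme point $P'$ of $\mathscr R$. We have $P'(S)\ge Q(S_0)\ge1-2\delta$, and (3.3) applies to $P'$. ∎

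**LEMMA 5.** *Let $P_k$ be extreme in $\mathscr R$ and $\|P_k-P\|\to0$. Then $b^{P_k}\to b^P$ in $L^2(dt\times P)$, and $P$ satisfies (ii).*

*Proof.* Let $z$ be simple with $|z|\le1$, and put $g=\int z\cdot dM^{P_k}$. By (2.1), $Rg^2$ is bounded independently of $R\in\mathscr R$, $z$ and $k$. Since $P_kg=0$,

$$E_P\int_0^Tz\cdot(b^P-b^{P_k})\,dt=Pg-P_kg\le c\,\|P-P_k\|^{1/2}.$$

Taking the supremum over $z$ gives convergence in $L^1$, and (2.1) improves this to $L^2$. Moreover $b^{P_k}\in\operatorname{ext}C$ outside a set of $dt\times P$-measure at most $T\|P-P_k\|$. This proves the condition on $b^P$.

Suppose $P=\frac12(R+R')$, where $M^P$ is a local martingale under $R$ and $R'$. Then $R\in\mathscr R$, $R\le2P$, and $R$ has drift $b^P$. Applying (3.1) to $P_k$ and its set $S_k$, we get

$$\|R-P_k\|\le2P(S_k^c)+\Big(\frac2\kappa E_P\int_0^T|b^P-b^{P_k}|^2dt\Big)^{1/2}\longrightarrow0 .$$

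So $R=P$, and $P$ has the representation property. ∎

*Proof of Theorem 1.* Uniquely optimal laws are extreme, so (i) implies (ii) by Lemma 5.

Assume (ii). Select predictable $b_k$ with $b_k\in\operatorname{ext}C$ and $|b_k-b^P|\le1/k$ almost everywhere. By the lemmas of § 2, the laws $P^{b_k}$ are extreme and tend to $P$ in total variation. We may therefore suppose that $P$ is extreme.

We make successive small perturbations, in the manner of Lindenstrauss [15]. Start from $P_0=P$, $\Phi_0=0$ and any $\varepsilon_1>0$. Lemma 4, applied to $(P_{k-1},\Phi_{k-1},\varepsilon_k)$, gives $(P_k,\Phi_k)$. By compactness of $\mathscr R$ there is $r_k>0$ such that

$$\sup|\Phi-\Phi_k|\le r_k\quad\text{implies}\quad d(R,P_{k-1})<2\varepsilon_k\ \text{ for all }R\in\mathscr O(\Phi).$$

Put $\varepsilon_{k+1}=\frac12\min(\varepsilon_k,r_k)$. Then $\Phi_k$ converges uniformly to some $\Phi$, with $\sup|\Phi-\Phi_k|\le r_k$ for all $k\ge1$. Also $P_k$ converges in total variation to some $Q$, with $\|Q-P\|\le2\varepsilon_1$. It follows that $\mathscr O(\Phi)=\{Q\}$. ∎

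**§ 4. The exact condition for existence of optimal controls.** We introduce the condition

(R) For almost all $t$ and all $f\in\Omega$, the pair $(a,b)$ belongs to $K_0(t,f)$ whenever $b$ is an extreme point of the fibre $K(t,f;a)$.

Equivalently, the whole of $K(t,f)$ is obtained from $K_0(t,f)$ by taking convex hulls in $b$, for each $a$ separately.

**THEOREM 2.** *Under (A 1)–(A 3), the following are equivalent.*

(i) *Condition (R) holds.*

(ii) *Every lower semi-continuous $\Phi:\Omega\to[0,\infty]$ has an optimal admissible control of the form $U(t)=v(t,X)$, with $v$ predictable.*

(iii) *Every bounded continuous $\Phi$ has an optimal admissible control.*

**LEMMA 1.** *If (iii) holds, every extreme $P\in\mathscr R$ satisfies $(\hat a,b^P)\in K_0$, $dt\times P$-almost everywhere.*

*Proof.* First let $P$ be uniquely optimal. By (iii) and the density of $\mathscr P$ in $\mathscr R$, it is the law of the response $X$ to an admissible $U$. We have $a(t,X,U(t))=\hat a(t,X)$, and hence $\alpha(t,X,U(t))\in C(t,X)$, almost everywhere. For almost all $t$,

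$$b^P(t,X)=E[\alpha(t,X,U(t))\mid X^t].$$

The left side is an extreme point of $C(t,X)$, so the conditional distribution is a point mass. Thus $b^P(t,X)=\alpha(t,X,U(t))$, as required.

A general extreme $P$ is, by Theorem 1, a total variation limit of uniquely optimal laws $P_k$. We have $(\hat a,b^{P_k})\in K_0$ outside a set of $dt\times P$-measure at most $T\|P-P_k\|$. Since $K_0(t,f)$ is closed, Lemma 5 of § 3 gives the result. ∎

**LEMMA 2.** *Every $R\in\mathscr R$ charges every non-empty open subset of $\Omega$.*

*Proof.* This is the usual support theorem. Let $g\in\Omega$ be smooth, put $Y=X-g$, and let $\tau$ be the first time that $|Y|=r$. An equivalent change of measure gives $Y$ the drift $-NY$ up to $\tau$. The drift of $|Y|^4$ is then at most $c|Y|^2-4N|Y|^4\le c^2/(16N)$, with $c$ independent of $N$. So for large $N$ the event $\{\tau\le T\}$ has probability less than one under the new measure, and therefore under $R$. ∎

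*Proof of Theorem 2.* Assume (R). The minimizers of $R\Phi$ form a non-empty compact face of $\mathscr R$, which contains an extreme point $P$. By Lemma 2 of § 2 and (R), $(\hat a,b^P)\in K_0$ almost everywhere. The measurable implicit function lemma [2] gives a predictable $v$ with $(\hat a,b^P)=(a,\alpha)(t,X,v(t,X))$ almost everywhere. Then $B=\int\beta(t,X,v)^{-1}dM^P$ is a Brownian motion, and $X$ is the response to $v(t,X)$. This proves (ii), which clearly implies (iii).

Assume (iii). Fix a countable dense subset of $\Gamma$. Let $\Theta$ be the countable set of pairs $\theta=(\lambda,z)$, where $\lambda=\sum\lambda_i\delta_{u_i}$ is a probability with finite support in this subset and rational weights, and $z$ is a rational vector. Put $(a_\lambda,\alpha_\lambda)=\int(a,\alpha)\,d\lambda$. Let $b_\theta(t,f)$ be the point of $K(t,f;a_\lambda(t,f))$ which maximizes $(z\cdot b,b_1,\dots,b_n)$ in the lexicographic order. It is predictable and is an extreme point of that fibre.

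Consider the Lipschitz equation

$$dX=\sum_i\sqrt{\lambda_i}\,\beta(t,X,u_i)\,dB^i+\alpha_\lambda(t,X)\,dt,$$

with independent Brownian motions $B^i$. Its martingale problem has a unique solution. This solution lies in $\mathscr R$, has $\hat a=a_\lambda$, and has the representation property by the Jacod–Yor theorem. Changing its drift to $b_\theta$, we obtain an extreme point of $\mathscr R$.

By Lemmas 1 and 2, for every $t$ outside a null set and every $\theta\in\Theta$,

$$(a_\lambda,b_\theta)(t,g)\in K_0(t,g)\quad\text{for a dense set of }g\in\Omega. \tag{4.1}$$

Fix such a $t$, any $f$, and an exposed point $b$ of a fibre $K(t,f;a)$. Let $b$ be the only maximizer of $z\cdot b'$ on this fibre. Choose $\theta_k=(\lambda^k,z_k)\in\Theta$ with $z_k\to z$ and $(a_{\lambda^k},\alpha_{\lambda^k})(t,f)\to(a,b)$. Choose $g_k\to f$ satisfying (4.1) for $\theta_k$. By (A 2),

$$a_{\lambda^k}(t,g_k)\to a,\qquad z_k\cdot b_{\theta_k}(t,g_k)\ge z_k\cdot\alpha_{\lambda^k}(t,g_k)\to z\cdot b .$$

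Any limit point $b'$ of $b_{\theta_k}(t,g_k)$ therefore satisfies $(a,b')\in K_0(t,f)$ and $z\cdot b'\ge z\cdot b$. Hence $b'=b$, and $(a,b)\in K_0(t,f)$. By Straszewicz's theorem the exposed points of a fibre are dense in its extreme points, so (R) follows. ∎

If $\beta$ does not depend on $u$, then (R) always holds, in agreement with [3], [6]. In the opposite case we obtain the following.

**COROLLARY.** *Suppose that $\alpha$ does not depend on $u$. Optimal controls exist for all bounded continuous costs if and only if $a(t,f,\Gamma)$ is convex for almost all $t$ and all $f$.*

As a mixed case, take $n=1$, $a=2+u_1$ and $\alpha=u_2$. If $\Gamma$ is the unit circle, Roxin's condition fails, but every bounded continuous cost has an optimal control. If $\Gamma$ is the upper half circle, some bounded continuous cost has none.

**§ 5. Costs of double integral form.** The costs of § 3 are merely continuous. We now construct smooth ones, by a different method, for the system

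$$dX(t)=\sqrt{U(t)}\,dB(t),\qquad X(0)=0,\qquad n=1,\quad\Gamma=[1,3]. \tag{5.1}$$

Here $\mathscr P=\mathscr R$. We write $\mathscr R_T$ to show the horizon, and $U$ for $\hat a$. By a *smooth kernel* we mean a function

$$F(s,t,y,z)=F_0(s,t,y,z)+F_1(s,t,y)\,z^2,$$

where $F_0$ and $F_1$ are $C^\infty$ and are bounded together with each of their derivatives. Its cost is

$$\Phi_F(f)=\int_0^T\!\!\int_0^TF(s,t,f(s),f(t))\,ds\,dt .$$

By (2.1), $R\Phi_F$ is continuous on $\mathscr R_T$, so optimal laws exist.

**THEOREM 3.** *For the system (5.1), let $T>1$ and $P\in\mathscr R_1$. The following are equivalent.*

(i) *$P$ has the representation property.*

(ii) *For each $\varepsilon>0$ there is a smooth kernel $F$ such that every law in $\mathscr R_T$ which is optimal for $\Phi_F$, when restricted to $[0,1]$, is within $\varepsilon$ of $P$ in total variation.*

The idea is that of a sliding mode. We find a continuous switching function $\gamma$ such that the rule "$U=1$ where $\gamma>0$, and $U=3$ where $\gamma<0$" holds the law close to $P$. We then build a cost which enforces this rule.

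In Lemmas 1–3 the horizon is $1$. For a bounded continuous predictable $\gamma$, define the non-decreasing process

$$J^\gamma(t)=\int_0^t\big[\gamma\,(U-2)+|\gamma|\big]\,ds .$$

Observe that, for $\delta>0$,

$$U=2-\tanh(\gamma/\delta)\quad\text{implies}\quad\gamma\,(U-2)+|\gamma|\le\delta. \tag{5.2}$$

The first lemma is an approximate form of Peng's representation of cylindrical $G$-martingales [17].

**LEMMA 1.** *For $\psi\in C_b(\Omega)$ and $\eta>0$ there is a bounded Lipschitz predictable $\gamma$ such that*

$$|R\psi-V(\psi)-E_RJ^\gamma(1)|\le\eta\qquad(R\in\mathscr R_1).$$

*Proof.* By (5.2), $\inf_RE_RJ^\gamma(1)=0$. So it suffices to prove the estimate with $\eta/2$ in place of $\eta$ and some constant in place of $V(\psi)$. By tightness we may take $\psi=g(X(t_1),\dots,X(t_N))$, where $g$ is bounded and Lipschitz and $0=t_0<\dots<t_N=1$.

On $[t_{k-1},t_k]\times R$, let $w^k(t,y;y_1,\dots,y_{k-1})$ be the bounded solution of

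$$w_t+w_{yy}-\tfrac12|w_{yy}|=0,$$

with terminal values $w^N(1,y;\cdot)=g(\cdot,y)$ and $w^k(t_k,y;\cdot)=w^{k+1}(t_k,y;\cdot,y)$.

These functions are Lipschitz in $y$ and in the parameters, and $\frac12$-Hölder in $t$. By the interior estimate of Evans and Krylov [17, Appendix C], they are $C^{1,2}$ for $t<t_k$. Moreover $w^k_{yy}$ is bounded and Hölder in $(t,y)$ away from $t_k$, uniformly in the parameters. Hence $w^k_{yy}$ is jointly continuous there.

On $[t_{k-1},t_k)$ put $W(t)=w^k(t,X(t);X(t_1),\dots,X(t_{k-1}))$, and let $\gamma_0$ be $\frac12w^k_{yy}$ at the same point. Then $W$ is continuous, with $W(1)=\psi$. Itô's formula and monotone convergence give

$$E_R[J^{\gamma_0}(t)-J^{\gamma_0}(s)]=E_R[W(t)-W(s)]\le c\sqrt{t-s}.$$

In particular $R\psi=W(0)+E_RJ^{\gamma_0}(1)$. The displayed bound allows us to multiply $\gamma_0$ by a continuous cut-off in $t$, vanishing near the $t_k$, with an error which is small uniformly in $R$.

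The result is a bounded continuous function of $(t,f^t)$. It can be approximated boundedly, and uniformly on compact sets, by Lipschitz functions of $(t,f^t)$. Tightness finishes the proof. ∎

**LEMMA 2.** *Let $P\in\mathscr R_1$ have the representation property, and let $0<\varepsilon<1$. There are a compact $\Omega_0\subset\Omega$ and a continuous function $\gamma$ on*

$$\Sigma=\{(t,f^t):0\le t\le1,\ f\in\Omega_0\}$$

*such that $\|R-P\|\le\varepsilon$ for every $R\in\mathscr R_1$ which satisfies*

$$\gamma\,(U-2)+|\gamma|=0\quad dt\times R\text{-a.e. on }\{(t,f):(t,f^t)\in\Sigma\}. \tag{5.3}$$

*Proof.* Doob's inequality gives $E_R\sup_t|q_k-\langle X\rangle|^2\le c2^{-k}$, uniformly in $R$. Together with tightness, this yields a compact $\Omega_0$, with $R(\Omega_0)\ge1-\varepsilon/3$ for all $R$, on which

$$\sup_t|q_{k+1}-q_k|\le2^{-k/4}\qquad(k\ge k_0).$$

Then $q$ is continuous on $[0,1]\times\Omega_0$. Without losing probability, we pass to the closed subset on which all difference quotients of $q(\cdot,f)$ lie in $[1,3]$. There $U\,dt=dq$. Consequently $J^{\gamma'}$ is continuous on $\Sigma$ for every bounded continuous predictable $\gamma'$.

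We define numbers $\delta_m$ and bounded Lipschitz predictable functions $\gamma_m$ by induction, writing $J_m=J^{\gamma_m}$. Suppose they are chosen for $j<m$, with

$$P(J_j(1)\ge\delta_j)\le2^{-j}\varepsilon/3. \tag{5.4}$$

The set

$$D_m=\{f:\ (t,f^t)\in\Sigma\text{ and }J_j(t,f)\ge\delta_j\text{ for some }t\text{ and some }j<m\}$$

is closed, and $P(D_m)\le\varepsilon/3$. Choose $0<\delta_m\le1/m$ so that

$$d(R,P)\le3\delta_m\quad\text{implies}\quad R(D_m)\le2\varepsilon/3. \tag{5.5}$$

Put $\eta_m=2^{-m}\delta_m\varepsilon/6$. Since $P$ is extreme, there is a $\psi$ satisfying (3.4) with $\eta=\eta_m$, and $0\le V(\psi)\le\eta_m$. Lemma 1 then gives $\gamma_m$ with

$$E_PJ_m(1)\le2\eta_m,\qquad d(R,P)\le E_RJ_m(1)+2\eta_m\quad(R\in\mathscr R_1). \tag{5.6}$$

The first inequality implies (5.4) for $j=m$, which completes the induction.

On $\Sigma$ define

$$\gamma=\sum_{m\ge1}c_m\,\gamma_m\,(J_m-\delta_m)^+\prod_{j<m}(\delta_j-J_j)^+,$$

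with $c_m>0$ so small that the series converges uniformly. Where $J_m>\delta_m$ and $J_j<\delta_j$ for all $j<m$, only the $m$-th term survives. There $\gamma$ is a positive multiple of $\gamma_m$.

Let $R$ satisfy (5.3). Define a stopping time of the augmented filtration by

$$\sigma_m=1\wedge\inf\{t:\ (t,X^t)\notin\Sigma,\text{ or }J_j(t)\ge\delta_j\text{ for some }j<m\}.$$

Before $\sigma_m$, the derivative of $J_m$ vanishes almost everywhere on $\{J_m>\delta_m\}$. Hence $J_m(\sigma_m)\le\delta_m$ almost surely.

Let $X'$ agree with $X$ up to $\sigma_m$, and afterwards solve the Lipschitz equation

$$dX'=\big(2-\tanh(\gamma_m(t,X')/\delta_m)\big)^{1/2}dB,\qquad dB=U^{-1/2}dX .$$

Denote its law by $R_m$. By (5.2), $J_m(1,X')\le2\delta_m$, so (5.6) gives $d(R_m,P)\le3\delta_m$.

If $X\in D_m$, the condition defining $D_m$ is met at $t=\sigma_m$, and therefore $X'\in D_m$. Thus $R(D_m)\le2\varepsilon/3$ by (5.5). The sets $D_m$ increase, so $G=\Omega_0\setminus\bigcup_mD_m$ satisfies $R(G)\ge1-\varepsilon$.

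If $X\in G$, then $X'=X$. Hence $R(\cdot\cap G)\le R_m$ for every $m$. As $R_m\to P$ weakly, we conclude that $R(\cdot\cap G)\le P$, and so $\|R-P\|\le\varepsilon$. ∎

Call $\ell(f)=\int_0^1g(s,f(s))\,ds$ a *test integral* if $g\in C_c^\infty((0,1)\times R)$. Call a smooth function of finitely many test integrals an *elementary* functional.

**LEMMA 3.** *For $\Sigma$ and $\gamma$ as in Lemma 2, there are elementary functionals $\Psi_1,\Psi_2,\dots$ with the following properties.*

(a) *$R\Psi_j\ge0$ for all $j$ and all $R\in\mathscr R_1$.*

(b) *Some $R\in\mathscr R_1$ has $R\Psi_j=0$ for all $j$.*

(c) *Every such $R$ satisfies (5.3).*

*Proof.* For each rational $r\in(0,1)$, take countably many functions in $C_c^\infty((0,r)\times R)$ which are uniformly dense in that space. Enumerate all the resulting test integrals as $\ell_i$, with corresponding times $r_i$. The map

$$Y(t,f)=\big(t,\ (t-r_1)^+\ell_1(f),\ (t-r_2)^+\ell_2(f),\dots\big)$$

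into a countable product of lines is continuous and predictable, and it determines $(t,f^t)$. So it is a homeomorphism of the compact set $\Sigma$ onto its image. By Tietze's theorem we extend $\gamma$ to all $(t,f)$ as a bounded continuous function of $Y$.

By a *box* we mean a set

$$\{(t,f):t\in I_0,\ \ell_i(f)\in I_i\text{ for }i\in\Lambda\},$$

where $\Lambda$ is finite, the $I$'s are rational open intervals, $\bar I_0\subset(0,1)$, and $r_i\le\inf I_0$ for $i\in\Lambda$.

Each $(t_0,f_0)$ with $0<t_0<1$ and $\gamma(t_0,f_0)\ne0$ lies in a box on which $\gamma$ has one sign and is bounded away from zero. Indeed, a basic neighbourhood of $Y(t_0,f_0)$ restricts finitely many coordinates. Those with $r_i\ge t_0$ are controlled by $|t-t_0|$ alone, because each $\ell_i$ is bounded.

There are countably many such boxes. Write one of them as $\{\rho(t)p(f)>0\}$. Here $\rho\ge0$ is smooth and vanishes outside $I_0$, and $p\ge0$ is elementary and depends only on the path up to $\inf I_0$. Let $e=\pm1$ be the sign of $\gamma$ on the box.

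Fix $h\in C_c^\infty(R)$ such that $|h''|$ is smooth and $h''>0$ on an interval containing the values of all paths in $\Omega_0$. For $h''$ one may take the difference of two even non-negative bump functions with disjoint supports and equal integrals. Attach to the box the elementary functional

$$\Psi(f)=p(f)\int_0^1\big[\rho(t)\,(|h''|-2eh'')(f(t))-2e\rho'(t)h(f(t))\big]\,dt .$$

Itô's formula for $\rho(t)h(X(t))$ gives

$$R\Psi=E_R\int_0^1p\,\rho(t)\big[\,|h''(X(t))|+e\,h''(X(t))\,(U(t)-2)\big]\,dt .$$

This proves (a) and (c).

For (b), let $R_N$ be a weak solution of (5.1) with $U=2-\tanh(N\gamma(t,X)h''(X(t)))$. It exists because this feedback is bounded and continuous [20, § 6.1]. By (5.2) the bracket in the last display is at most $1/(N|\gamma|)$ on the box, so $R_N\Psi\to0$. Any weak limit point of $(R_N)$ satisfies (b). ∎

The last lemma uses the mechanism of Nisio's example, in which a control exercised after time $1$ produces the absolute value of a quantity known at time $1$.

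**LEMMA 4.** *Let $\Psi$ be elementary and let $I\subset(1,T)$ be an open interval. There are a smooth kernel $F$ and a bounded measurable process $\zeta$, vanishing outside $I$ and depending only on the path up to time $1$, such that*

$$R\Phi_F=R\Psi+E_R\int_I\big[\zeta\,(U-2)+|\zeta|\big]\,dt\qquad(R\in\mathscr R_T). \tag{5.7}$$

*Proof.* First let $\Psi=\cos(\ell+\vartheta)$, where $\ell$ is the test integral of $g$, $|\ell|\le N$ and $N\ge1$. Fix a smooth $\chi\ge0$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put

$$w(r)=\tfrac12\chi(r/N)\,(1+\cos(r+\vartheta))\ge0 .$$

Comparing second derivatives, we see that for $|y|\le N$

$$\cos(y+\vartheta)+\int w(r)\,|y-r|\,dr=\tfrac12y^2+c_1y+c_0, \tag{5.8}$$

with constants $c_0,c_1=O(N^2)$.

Let $r(t)$ be the increasing affine map of $I$ onto $(-2N,2N)$, and put

$$\zeta(t)=w(r(t))\,r'(t)\,(\ell-r(t)).$$

Then $\int_I|\zeta|\,dt=\int w(r)|\ell-r|\,dr$. Since $\zeta$ is known at time $1$ and has compact support in $I$, Itô's formula gives

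$$E_R\int_I\zeta\,(U-2)\,dt=-E_R\int_I\zeta'(t)\,(X(t)^2-2t)\,dt .$$

By (5.8), the functional

$$\tfrac12\ell^2+c_1\ell+c_0-\int_I\zeta'(t)\,(f(t)^2-2t)\,dt$$

therefore satisfies (5.7). As $\zeta'(t)$ is affine in $\ell$, this functional is $\Phi_F$ for a smooth kernel $F$. For each $k$, the $C^k$ norms of $F_0$ and $F_1$, as well as $\sup|\zeta|$, are bounded by a polynomial in $N$, $1/|I|$ and $\|g\|_{C^k}$.

Now let $\Psi=G(\ell_1,\dots,\ell_\nu)$. The $\ell_i$ are bounded, so after rescaling them we may suppose that $G$ is $2\pi$-periodic in each variable. Thus

$$\Psi=\sum_{\xi\in Z^\nu}c_\xi\cos(\xi_1\ell_1+\dots+\xi_\nu\ell_\nu+\vartheta_\xi),$$

where $c_\xi\ge0$ decreases faster than any power of $|\xi|$. Choose disjoint intervals $I_\xi\subset I$ with lengths proportional to $(1+|\xi|)^{-\nu-1}$, and apply the first case to each cosine on its own interval. The resulting norms grow polynomially in $|\xi|$. So the sums of the kernels and of the processes, with weights $c_\xi$, have the required properties. ∎

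*Proof of Theorem 3.* Assume (i). Take the $\Psi_j$ given by Lemmas 2 and 3, and disjoint open intervals $I_j\subset(1,T)$. Lemma 4 provides kernels $F^j$ and processes $\zeta_j$. Choose $\lambda_j>0$ with

$$\sum_j\lambda_j\big(\|F^j_0\|_{C^j}+\|F^j_1\|_{C^j}+\sup|\Psi_j|+\sup|\zeta_j|\big)<\infty .$$

Then $F=\sum\lambda_jF^j$ is a smooth kernel. With $\zeta=\sum\lambda_j\zeta_j$ we have

$$R\Phi_F=\sum_j\lambda_jR\Psi_j+E_R\int_1^T\big[\zeta\,(U-2)+|\zeta|\big]\,dt .$$

All terms on the right are non-negative. They all vanish if we use the law of Lemma 3 (b) on $[0,1]$ and $U=2-\operatorname{sgn}\zeta$ afterwards. So they vanish for every optimal law, and (ii) follows from Lemma 3 (c) and Lemma 2.

Conversely, the optimal laws for $\Phi_F$ include an extreme point of $\mathscr R_T$. Its restriction to $[0,1]$ has the representation property and is therefore extreme in $\mathscr R_1$. Hence (ii) implies (i) by Lemma 5 of § 3. ∎

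**EXAMPLE 1.** Apply Theorem 3 to the law of $\sqrt2\,B$, with $0<\varepsilon<1$. We obtain a smooth kernel $F$ for which *every* optimal control in (5.1) satisfies

$$\operatorname{Prob}\{U(t)=2\text{ for almost all }t\le1\}\ge1-\varepsilon .$$

So no bang-bang control is optimal. If the control region is reduced to $\{1,3\}$, the infimum is unchanged, by the relaxation theorem and (2.1), and it is not attained. By contrast, for a single integral $\int F(t,X(t))\,dt$ with $F\in C_b^\infty$, Krylov's theory [14] gives an optimal Markovian policy with values in $\{1,3\}$.

**EXAMPLE 2.** The passage to the limit in Theorem 1 cannot be omitted. Let $D\subset R$ be a Borel set such that both $D$ and its complement meet every interval in positive measure. In (5.1), with $T=1$, use $U=1$ up to time $\frac12$. Afterwards use $U=1$ if $X(\frac12)\in D$, and $U=3$ otherwise. The resulting law $P$ is the unique solution of its martingale problem, so it is extreme.

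Suppose that $P$ is optimal for some $\Phi\in C_b(\Omega)$. For a path $f$ on $[0,\frac12]$, let $g_u(f)$ be the expected cost of continuing $f$ with the constant control $u$. This is continuous in $f$. Optimality gives $g_1\le g_3$ almost everywhere on $\{f(\frac12)\in D\}$, and $g_1\ge g_3$ almost everywhere on the complement. Both events meet every non-empty open set of paths in positive Wiener measure, so $g_1=g_3$. Hence the constant control $U=1$ is optimal too, and $P$ is not uniquely optimal.
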